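# How sparse is the optimal face? Manhattan transport between random images

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sinkhorn-Newton-Sparse algorithm of Tang et al. keeps few entries of the Hessian of entropic optimal transport. Its sparsity guarantee is governed by the support of the optimal face, that is, by the pairs used in at least one unregularized optimal plan. On a square grid of $n$ pixels, a strictly convex cost gives fewer than $4n$ such pairs. We study the Manhattan cost, which Tang et al. use to test non-uniqueness, with two independent marginals drawn uniformly from the simplex. We prove that for every $\varepsilon>0$ there is $\delta>0$ such that, with probability tending to one, all but $\varepsilon n$ rows of the support have between $\exp((\log n)^{\delta})$ and $\exp((\log n)^{2/3+\varepsilon})$ entries. On these instances, a Hessian approximation whose error vanishes as the regularization is removed therefore needs more than $n\,\mathrm{polylog}(n)$ entries. This happens although mass travels only $O(\sqrt{\log n})$ pixels on average. The proof shows that the Kantorovich potential develops large, exactly affine facets.

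## 1 Introduction

Let $\mu,\nu$ be positive probability vectors on $n$ points. Entropic optimal transport with cost $(C_{xy})$ asks for

$$P_\eta=\arg\min_{P\mathbf 1=\mu,\ P^\top\mathbf 1=\nu}\ \sum_{x,y}C_{xy}P_{xy}+\frac1\eta\sum_{x,y}P_{xy}\log P_{xy}.$$

At the optimum, the Hessian of the dual objective is $-\eta$ times

$$\mathsf H_\eta=\begin{bmatrix}\operatorname{diag}\mu&P_\eta\\ P_\eta^\top&\operatorname{diag}\nu\end{bmatrix}.$$

The Sinkhorn-Newton-Sparse (SNS) algorithm (Tang et al., 2024) keeps a fraction $\lambda$ of the Hessian entries and spends $O(\lambda n^3)$ operations on each linear system. Its authors call a matrix *$(\lambda,\epsilon)$-sparse* if it lies within entrywise $\ell_1$ distance $\epsilon$ of a matrix in which at most a fraction $\lambda$ of the entries are nonzero.

Let $\mathcal F$ be the face of unregularized optimal plans, let $S$ be the union of their supports, and put $\tau(\mathcal F)=|S|/n^2$. Theorem 1 of Tang et al. gives sparsity $\lambda=\tau(\mathcal F)/2+1/(2n)$, with an error that vanishes as $\eta$ and the number of Sinkhorn steps grow. They bound $|S|$ by $2n$ when the optimal plan is unique, and by $(1+o(1))n^{3/2}$ when no $2\times2$ exchange is a tie.

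Neither bound applies to their experiment on non-uniqueness, which uses the Manhattan cost on a pixel grid. There they find $\lambda=15/n$ sufficient in practice. In the worst case this cost gives $|S|=\Theta(n^2)$, for example when mass must move from the lower left of the image to the upper right. For two images that differ only by noise, however, mass moves just $O(\sqrt{\log n})$ pixels on average. This suggests a question.

> For the Manhattan cost and typical marginals, can the sparsity guarantee of SNS be improved to $n\,\mathrm{polylog}(n)$ entries?

**Large facets from pure noise.** The answer is no.

> **Theorem** (informal version of Theorem 1). For most pairs of marginals on a large square grid, most rows of the Manhattan optimal face have more entries than any power of $\log n$ and fewer than any power of $n$.

**Contributions.** First, we prove the lower bound $\exp((\log n)^\delta)$ for most rows. We follow the mean slope of the dual potential through the scales and find a Lyapunov function that drives it into a corner of $[-1,1]^2$. Second, we prove the upper bound $\exp((\log n)^{2/3+\varepsilon})$ for most rows. Third, we deduce a lower bound for every Hessian approximation with vanishing error, however its entries are chosen.

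These results are asymptotic, and $\delta$ is small. They concern sparsity rather than running time. At a fixed error tolerance, $n\,\mathrm{polylog}(n)$ entries do suffice (Section 4).

**Notation.** The grid is $\{0,\dots,N-1\}^2$, and $n=N^2$. The letters $c,C$ denote positive absolute constants, and $N$ is always large in terms of $\varepsilon$. "With high probability" means with probability tending to one. A dyadic square of *level* $t$ has side $2^t$; it is half-open when we count pixels or edges. We write $\langle\cdot\rangle_R$ for the spatial mean over $R$, and $\operatorname{avg}$ for the mean over a family of equal subsquares.

## 2 Related literature

**Sparse Newton methods.** Refinements of SNS include Tang and Qiu (2024) and Pan et al. (2026). They design sparsification rules. We study the face that underlies the original guarantee.

**Non-unique transport plans.** Caracciolo, Erba and Sportiello (2021) describe and count all optimal matchings of random points on a line. There the optimal flow is an explicit random walk, and no such formula is available in the plane. For the Euclidean distance in $\mathbb R^d$, Ng (2026) shows that optimal plans live on a $(d+1)$-rectifiable set. We know of no earlier superpolylogarithmic lower bound on the rows of the optimal face for planar noise.

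**Random matching.** The $\sqrt{\log n}$ law is due to Ajtai, Komlós and Tusnády (1984). Leighton and Shor (1989) found the $(\log n)^{3/4}$ law for minimax matching. Our Lemma 1(c) interpolates between the two and uses the martingale construction of the former paper. The Leighton–Shor exponent also governs the random field Ising model (Ding and Wirth, 2023; Otto, Palmieri and Wagner, 2025), and it is the source of our exponent $2/3$.

**Multiscale methods.** The closest work in method is Armegioiu, Goldman, Grotto and Trevisan (2026). They obtain exact asymptotics of the planar matching cost from a martingale control problem across scales. We need errors that are small relative to the distance of the slope from a corner, even when that distance is superpolylogarithmically small. Cell problems and boundary-layer gluing are standard tools of homogenization (Dal Maso and Modica, 1986).

## 3 Variational form of the Manhattan problem

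From now on $C_{xy}=|x-y|_1$, and $\mu,\nu$ are independent and uniform on the simplex.

**The potential.** Orient the grid edges right and up, and let $\nabla_e$ denote the increment along $e$. The dual problem maximizes $\sum_z u(z)(\nu_z-\mu_z)$ subject to $|\nabla_eu|\le1$. Modulo constants, the maximizer $u$ is almost surely a unique vertex of this polytope. Its tight edges connect the grid, so by parity all its increments are $\pm1$.

Suppose $(\alpha,\beta)$ solves the usual dual, with constraints $\beta_y-\alpha_x\le|x-y|_1$. Then $\min_x(\alpha_x+|x-\cdot|_1)$ is 1-Lipschitz and lies between $\beta$ and $\alpha$. The marginals are positive, so $\alpha=\beta=u+\text{const}$. Strict complementarity in linear programming now gives

$$S=\{(x,y):u(y)-u(x)=|x-y|_1\}.\tag{1}$$

**The noise.** Let $\gamma,\gamma'$ be independent Gamma random measures on $\mathbb R^2$. Thus disjoint sets have independent masses, and a set of area $s$ has a Gamma$(s,1)$ mass. Put $\xi=\gamma'-\gamma$ and $|\xi|=\gamma+\gamma'$. The law of $\xi$ is invariant under all area-preserving affine maps.

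Let $\square_z=z+[0,1)^2$, and let $\Gamma,\Gamma'$ be the two masses of $[0,N)^2$. We may take $\mu_z=\gamma(\square_z)/\Gamma$ and $\nu_z=\gamma'(\square_z)/\Gamma'$. Then

$$\xi^*_z:=\Gamma(\nu_z-\mu_z)=\xi(\square_z)+\theta\gamma'(\square_z),\qquad\theta=\Gamma/\Gamma'-1.$$

**The flow.** An optimal edge flow $j$ for $\xi^*$ satisfies

$$\sum_zw(z)\xi^*_z=\sum_ej_e\nabla_ew\quad\text{for all }w,\qquad j_e\nabla_eu=|j_e|.\tag{2}$$

The covariance of $\nu-\mu$ is $2/(n(n+1))$ times a projection, and the pseudoinverse of the grid Laplacian has trace $O(n\log n)$. Comparison with the electrical flow and Cauchy–Schwarz give $\mathbb E[\|j\|_1/\Gamma]\le C\sqrt{\log n}$. Hence the following event has high probability:

$$\Omega=\{|\theta|\le N^{-0.9},\ \ \|j\|_1\le n\sqrt{\log n}\,\log\log n\}.$$

For a dyadic square $Q$, let $J_Q=|Q|^{-1}\sum|j_e|$, summed over the edges that start in $Q$.

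**Slopes.** Call a Lipschitz function *admissible* if its gradient lies in $[-1,1]^2$. We extend $u$ bilinearly on each cell, which makes it admissible. For a slope $p\in[-1,1]^2$ put

$$a=1-|p_1|,\qquad b=1-|p_2|,\qquad\rho(p)=a+b.$$

Thus $\rho$ is concave and is the $\ell_1$ distance to a nearest corner $\sigma\in\{\pm1\}^2$. If $w$ is admissible on $R$ with mean slope $p=p_R=\langle\nabla w\rangle_R$, then

$$\langle|\nabla w-\sigma|_1\rangle_R=\rho(p),\qquad\langle|\nabla w-p|_1\rangle_R\le2\rho(p).\tag{3}$$

**The cell problem.** Let $R$ be an axis-parallel rectangle. A *competitor* is a function $v$ that vanishes outside $R$ and makes $p\cdot x+v$ admissible. Define

$$Z_R(p)=\max_v\frac1{|R|}\int v\,d\xi,\qquad f_t(p)=\mathbb EZ_{[0,2^t]^2}(p),$$
$$F_t(p)=\sup_{|R|=4^t}\mathbb EZ_R(p),\qquad H_t(p)=\frac{F_t(p)}{\sqrt{ab}}.$$

By reflection, the last three depend only on $(a,b)$, and we also write $F_t(a,b)$ and so on.

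Every competitor is bounded by $\rho(p)$ times the shorter side of $R$. For $|R|\ge1$, reveal the noise in $\lceil|R|\rceil$ parts of area at most one. The martingale differences of $Z_R(p)$ are at most $\rho|R|^{-1/2}(|\xi|(\text{part})+2)$ in absolute value. Multiplying their conditional exponential moments gives

$$\mathbb E\exp\big(c\,|Z_R(p)-\mathbb EZ_R(p)|/\rho(p)\big)\le C.\tag{4}$$

**Lemma 1.**

(a) *$Z_R$ is nonnegative and concave. Both $f_t$ and $F_t$ are nondecreasing in $a$ and in $b$, and $f_t$ is nondecreasing in $t\in\mathbb Z$.*

(b) *$H_t$ is nonincreasing in $a$ and in $b$.*

(c) *For large $t$ and integers $1\le k\le t/(40\log t)$, we have $f_t(2^{-k},2^{-k})\ge c\,2^{-k}\sqrt t\,k^{1/4}$.*

*Proof.* The constraint is jointly convex in $(p,v)$ and allows $v=0$. The function $\mathbb EZ_R$ is concave and even in each $p_i$, so it decreases in $|p_i|$. Competitors on four adjacent squares can be concatenated. This proves (a).

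For (b), let $\lambda\ge1$ and replace $v$ by $\lambda^{-1}v(x_1/\lambda,\lambda x_2)$. This turns competitors for $(a,b)$ into competitors for $(a/\lambda^2,b)$ on a rectangle of the same area. Invariance of the noise gives $F_t(a/\lambda^2,b)\ge F_t(a,b)/\lambda$. The same holds for $b$. Part (c) is proved in Appendix A. ∎

## 4 Main result

Let $d(x)=\#\{y:(x,y)\in S\}$.

**Theorem 1.** *Take the Manhattan cost on the $N\times N$ grid, and independent marginals uniform on the simplex. For every $\varepsilon>0$ there is $\delta>0$ such that, with high probability, all but $\varepsilon n$ pixels $x$ satisfy*

$$\exp\big((\log n)^{\delta}\big)\le d(x)\le\exp\big((\log n)^{2/3+\varepsilon}\big).$$

**Corollary 1.** *There is an absolute constant $\delta>0$ such that the instance of Theorem 1 has the following property with high probability. If $\mathsf H_\eta$ is $(\lambda,\epsilon_\eta)$-sparse with $\epsilon_\eta\to0$ as $\eta\to\infty$, then*

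$$\lambda\ge\frac{\tau(\mathcal F)}2+\frac1{2n}\ge\frac{\exp((\log n)^\delta)}n.$$

*Proof.* As $\eta\to\infty$, $P_\eta$ converges to the plan of largest entropy in $\mathcal F$ (Cominetti and San Martín, 1994). That plan is positive on $S$, because $x\log x$ has infinite slope at zero. An approximation with vanishing error must therefore eventually have at least $2|S|+2n$ nonzero entries. Apply Theorem 1 with $\varepsilon=1/4$ and decrease $\delta$. ∎

Two elementary comparisons help to place the result.

**Strictly convex costs.** Let the cost be a strictly convex function of $x-y$. If distinct pairs of $S$ had $x+y=x'+y'$, then $x-y'=x'-y$ would be the midpoint of $x-y$ and $x'-y'$. Exchanging the targets would then lower the cost. So $x+y$ is injective on $S$, and $|S|\le(2N-1)^2<4n$ for all marginals. This is the parametrization of Minty (1962).

**Fixed tolerance.** By Markov's inequality, an optimal Manhattan plan moves at most $\|j\|_1/(\Gamma D)$ mass farther than $D\ge1$. At most $5D^2n$ pairs are within distance $D$. So, with high probability, $n\,\mathrm{polylog}(n)$ entries approximate every optimal plan to any fixed tolerance. Corollary 1 shows that vanishing error costs more than any further power of $\log n$.

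## 5 Sparsity analysis of the optimal face

### 5.1 Comparing the potential with the cell problem

Fix $\varepsilon_0\in(0,1]$ and set

$$T=\lfloor\tfrac12\log_2N\rfloor,\qquad M=T^{1/1000},\qquad q=\lfloor M^{\varepsilon_0}\rfloor,\qquad m=\lfloor TM^{-5}\rfloor,$$
$$h=\lceil120\log_2M\rceil,\qquad L=2^h,\qquad E=\sqrt T\,M^{-12}.$$

We descend from level $T$ to level $T/M$ in steps of $m$, and show that $\rho$ usually falls below $2^{-q/4}$ on the way.

The *tiles* of a dyadic square $Q$ are its $L^2$ subsquares $h$ levels down. We call $Q$ *flat* for an admissible function if every tile $Q'$ satisfies $|p_{Q'}-p_Q|_1\le\rho(p_Q)/L$. In this section the function is always $u$. The next proposition is proved in Appendix B.

**Proposition 1.** *Let $T/M\le t\le T$.*

(i) *If $a,b\ge2^{-q/2}$, then $H_t(a,b)\le Cq\sqrt t$.*

*Moreover, to each level-$t$ square $Q\subset[0,N-1]^2$ one can attach a random variable $W_Q\ge0$ with $\mathbb EW_Q\le T^C2^{-q}$, such that the following hold on $\Omega$. Suppose $Q$ is flat, $\rho=\rho(p_Q)\ge2^{-q}$ and $\rho/\sqrt L\le\kappa\le\rho/2$. Put $\mathrm{err}=\kappa J_Q+CE\rho+W_Q$.*

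(ii) *We have $F_t((1-\kappa)p_Q)\le F_t(p_Q)+\mathrm{err}$.*

(iii) *Let $t-m\ge T/M$, and let $B$ be any $2\times2$ matrix with $|\det B|=1$ and $\|B\|\le M^5$. There are numbers $0\le Y_{Q'}\le Cq\sqrt m$, indexed by the subsquares of level $t-m$, such that $\operatorname{avg}Y_{Q'}^2\le Cm$ and*

$$F_t((1-\kappa)p_Q)\le\operatorname{avg}\big[F_{t-m}(p_{Q'})+Y_{Q'}|B(p_{Q'}-p_Q)|\big]+\mathrm{err}.$$

### 5.2 A Lyapunov function for the slope

Put $\tilde p_Q=(1-2^{-q/2})p_Q$ and $k(p)=\log(32/\rho(p))$, so that $2\le k(\tilde p_Q)\le q$. Lemma 1 gives

$$H_t(p)\ge c\sqrt t\,k(p)^{1/4}\qquad(a,b\ge2^{-q},\ \ T/M\le t\le T).\tag{5}$$

Indeed, if $\rho\le1/2$, compare $p$ by (b) with $(r,r)$, where $r$ is the power of two in $[\rho,2\rho)$. If $\rho>1/2$, use $F_t(a,b)\ge F_t(a/2,b/2)\ge\frac12\sqrt{ab}\,H_t(\frac12,\frac12)$.

For a large absolute constant $A$ and a square $Q$ of level $t$, define

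$$\Lambda_Q=\log\frac{H_t(\tilde p_Q)}{\sqrt t}+A\log k(\tilde p_Q).$$

By (5) and Proposition 1(i), $|\Lambda_Q|\le(C+A)\log q$. Call $Q$ *good* if it is flat and

$$\rho(p_Q)\ge2^{-q/4},\qquad J_Q\le M\sqrt T,\qquad W_Q\le2^{-q/2}.$$

**Lemma 2.** *Let $Q$ be good, of level $t\le T$, with $t'=t-m\ge T/M$. Its subsquares $Q'$ of level $t'$ satisfy*

$$\operatorname{avg}\Lambda_{Q'}\ge\Lambda_Q+\tfrac14\log(t/t').$$

*Proof.* Write $p=\tilde p_Q$ and $p'=\tilde p_{Q'}$. Let $a,b,\rho,k$ refer to $p$, and let $a',b'$ refer to $p'$. Note that $\rho(p_Q)\le\rho\le2\rho(p_Q)$. Changing the signs of the slope coordinates, we may assume $p_1,p_2\ge0$.

*Step 1: $a$ and $b$ are polynomially comparable.* Apply Proposition 1(ii) with $\kappa=\rho(p_Q)M^{-4}$. By (5), its left side is at least $c\sqrt{t\kappa\rho}\ge c\sqrt T\rho M^{-5/2}$. The error is at most $C\sqrt T\rho M^{-3}$. So $F_t(p)\ge\sqrt T\rho M^{-3}$. Proposition 1(i) and (5) then give

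$$\sqrt{ab}\ge c\rho M^{-4},\qquad F_*:=F_{t'}(p)\ge c\sqrt T\rho M^{-9/2}.\tag{6}$$

*Step 2: fluctuations of the slope raise $\Lambda$.* Define

$$\alpha=\frac{1-p_1'}a,\qquad\beta=\frac{1-p_2'}b,\qquad\zeta=\frac{a\alpha+b\beta}\rho.$$

Each has average one. Also let $\alpha_*=a'/a\le\alpha$ and $\beta_*=b'/b\le\beta$.

By Lemma 1(a,b), the ratio $r=F_{t'}(p')/F_*$ is the product of a number between $1$ and $\sqrt{\alpha_*}$ and a number between $1$ and $\sqrt{\beta_*}$. Let $\varphi(x)=x-1-\log x$. By convexity, $\varphi(r)$ is at most the largest of $\varphi(\sqrt{\alpha_*})$, $\varphi(\sqrt{\beta_*})$ and $\varphi(\sqrt{\alpha_*\beta_*})$. We have the identities

$$\begin{aligned}\tfrac12\varphi(\alpha_*)+\tfrac12\varphi(\beta_*)&=\varphi(\sqrt{\alpha_*\beta_*})+\tfrac12(\sqrt{\alpha_*}-\sqrt{\beta_*})^2\\&=\varphi(\sqrt{\alpha_*})+\varphi(\sqrt{\beta_*})+\tfrac12(\sqrt{\alpha_*}-1)^2+\tfrac12(\sqrt{\beta_*}-1)^2.\end{aligned}$$

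So their left side exceeds $\varphi(r)$ by at least $\frac14(\sqrt{\alpha_*}-\sqrt{\beta_*})^2$. Therefore

$$\begin{aligned}\log\frac{H_{t'}(p')}{H_{t'}(p)}&\ge r-\frac{\alpha_*+\beta_*}2+\frac14(\sqrt{\alpha_*}-\sqrt{\beta_*})^2\\&\ge r-\frac{\alpha+\beta}2+\frac1{12}(\sqrt\alpha-\sqrt\beta)^2.\end{aligned}$$

The last step uses $(\sqrt\alpha-\sqrt{\alpha_*})^2\le\alpha-\alpha_*$ and its analogue for $\beta$. We also have $\log(H_{t'}(p)/H_t(p))\ge1-F_t(p)/F_*$.

Next, $\psi(x)=\log\log(32/x)$ is decreasing on $(0,4]$, with $\psi''(x)\ge1/(2x^2\log(32/x))$. Hence $\psi(\rho\zeta)$ lies at least $(c/k)(\sqrt\zeta-1)^2$ above its tangent at $\zeta=1$. This follows from Taylor's formula for $\frac12\le\zeta\le2$ and from convexity elsewhere. Since $\rho(p')\le\rho\zeta\le4$, these estimates combine to give

$$\operatorname{avg}\Lambda_{Q'}-\Lambda_Q\ge\frac12\log\frac t{t'}+\frac{\operatorname{avg}F_{t'}(p')-F_t(p)}{F_*}+c\operatorname{avg}D,\tag{7}$$

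where $D=(\sqrt\alpha-\sqrt\beta)^2+(A/k)(\sqrt\zeta-1)^2$.

*Step 3: the fluctuations compensate for the decrease of $F$.* The vector

$$\Xi=\big(\alpha-\beta,\ \sqrt{A/k}\,(\zeta-1)\big)$$

is linear in $p'-p$. Computing the determinant shows that $\Xi=\Delta\,B(p'-p)$, with $|\det B|=1$ and $\Delta^2=\sqrt{A/k}/(ab)$. By (6), $\|B\|\le C(Aq)^{1/4}M^4\le M^5$.

Apply Proposition 1(iii) with this $B$ and with $\kappa=\rho(p_Q)/\sqrt L\ge2^{-q/2}$. Using Lemma 1(a) and (6), we get

$$\frac{F_t(p)-\operatorname{avg}F_{t'}(p')}{F_*}\le\operatorname{avg}\Theta|\Xi|+CM^{-7},\qquad\Theta=\frac{2Y_{Q'}}{\Delta F_*}.\tag{8}$$

By (5), $\Delta^2F_*^2\ge c\sqrt A\,t'$. The powers of $k$ cancel here, which is why we need the exponent $1/4$ in Lemma 1(c). Thus

$$\operatorname{avg}\Theta^2\le\frac{Cm}{\sqrt A\,t'},\qquad\Theta\le\frac CM.$$

The number $\zeta$ lies between $\alpha$ and $\beta$, so all three are at most $1+2\sqrt q\,|\Xi|$. Consequently $D\ge c|\Xi|^2/(1+\sqrt q\,|\Xi|)$. It follows that $\Theta|\Xi|-cD\le C\Theta^2$, with the constant $c$ of (7). For $\sqrt q\,|\Xi|\le1$ this is Young's inequality. Otherwise the left side is negative, because $\Theta=o(q^{-1/2})$.

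By (7) and (8), the increment of $\Lambda$ is at least

$$\frac12\log\frac t{t'}-\frac{Cm}{\sqrt A\,t'}-CM^{-7}.$$

Finally, $\log(t/t')\ge m/(2t')\ge cM^{-5}$. Taking $A$ large proves the lemma. ∎

### 5.3 The lower bound in Theorem 1

Let $x$ be uniform in the union of the level-$T$ squares inside $[0,N-1]^2$. These contain all but $o(n)$ pixels. Let $Q_t$ be the level-$t$ square containing $x$. With high probability, $\Omega$ holds and $\mathbb E_x\sum_tW_{Q_t}\le2^{-3q/4}$. Fix such a noise. The slopes $p_{Q_t}$ and the numbers $J_{Q_t}$ are then martingales as $t$ decreases.

Choose $t_0$ independently and uniformly in $\{T-m+1,\dots,T\}$. Let $t_i=t_0-im$, and let $I$ be the last index with $t_I\ge T/M$. Stop at the first $Q_{t_i}$ that is not good, or at $I$. By Lemma 2 and optional stopping,

$$\tfrac14\log(M/2)\;\mathbb P(\text{we reach }I)\le C\log q.$$

So we reach $I$ with probability at most $C\varepsilon_0$. Three of the four reasons for stopping earlier have probability $o(1)$.

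- A large $W_Q$ is excluded by Markov's inequality.
- A large $J_Q$ is excluded by the maximal inequality and $\Omega$.
- For flatness, consider the convex function $-\sum_{i,\pm}\log(1\pm p_i+2^{-q})$, whose range has length $O(q)$. If $Q$ is not flat and $\rho(p_Q)\ge2^{-q/4}$, its average over the tiles exceeds its value at $p_Q$ by $cL^{-4}$. So the expected number of such levels is at most $ChqL^4$. One of them is a $t_i$ with probability at most $ChqL^4/m=o(1)$.

Hence all but $(C\varepsilon_0+o(1))n$ pixels lie in a dyadic square with level in $[T/M,T]$ and $\rho(p_Q)<2^{-q/4}$. Take the maximal such squares, and cut each into blocks of side $\ell=2^{\lfloor q/10\rfloor}$.

The increments of $u$ are $\pm1$. A unit cell on which $\nabla u\not\equiv\sigma$ therefore contributes at least $1$ to $\int|\nabla u-\sigma|_1$. By (3), $u$ is affine with slope $\sigma$ on all but a fraction $\ell^22^{-q/4}=o(1)$ of the blocks.

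In such a block, (1) pairs $x$ with every $y$ for which $\sigma_i(y_i-x_i)\ge0$, $i=1,2$. Every pixel at distance at least $\sqrt\ell$ from the block's boundary thus has

$$d(x)\ge\ell\ge\exp\big((\log n)^{\varepsilon_0/2000}\big).$$

Choosing $\varepsilon_0$ to be a small multiple of $\varepsilon$ leaves at most $\varepsilon n/2$ exceptions. ∎

### 5.4 The upper bound in Theorem 1

We may assume $\varepsilon<1/3$. Let $t=\lfloor(\log n)^{2/3+\varepsilon/2}\rfloor$ and $\ell=2^t=n^{o(1)}$. In this section, *blocks* are dyadic squares of side $\ell$, and *large squares* are those of side $\ell^8$. We work on $\Omega$ and ignore the $o(n)$ pixels outside complete large squares.

*Step 1: blocks on which $u$ is affine cover $o(n)$ pixels.* Let $r=2^{-\lfloor t/(40\log t)\rfloor}$. A given block $Q$ has the following two properties with probability $1-o(1)$.

- For all four corners $\sigma$, $Z_Q((1-r)\sigma)\ge c\,r\,t^{3/4}(\log t)^{-1/4}$. This follows from Lemma 1(c) and (4).
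- Every monotone path of cells between opposite corners of $Q$ has $|\xi|$-mass at most $C\ell$. This follows from a union bound over at most $2\cdot4^\ell$ paths.

With high probability, the other blocks cover $o(n)$ pixels.

Suppose $Q$ has both properties and $u$ has slope $\sigma$ on $Q$. Let $v$ attain $Z_Q((1-r)\sigma)$. The function $r\sigma\cdot x-v$ is monotone in each coordinate, and its range on $Q$ has length $2r\ell$. The cells on which it takes values on both sides of a given number lie on one monotone path. Integrating over that number gives

$$\sum_z|\xi|(\square_z)\operatorname{osc}_{\square_z}v\le Cr\ell^2.$$

Since also $|\theta|\ell\le1$, we get $\sum_zv(z)\xi^*_z\ge\ell^2Z_Q((1-r)\sigma)-Cr\ell^2$.

On the other hand, $\sigma_i\partial_iv\le r$, so (2) bounds this sum by $r\ell^2J_Q$. Hence $J_Q\ge(\log n)^{1/2+\varepsilon/4}$. On $\Omega$, such blocks cover $o(n)$ pixels.

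*Step 2: striped squares cover $o(n)$ pixels.* Call a large square *striped* if all its horizontal increments of $u$ agree. There $u=\pm z_1+U(z_2)$. So $u$ is affine on each of its blocks that meets no interior row at which $U$ has a local extremum.

Consider a row at which $U$ has a local maximum, and an interval $\mathcal I$ of $\ell^4$ pixels in it. Take $w=\mathbf 1_{\mathcal I}$ in (2). The vertical edges contribute nonnegatively, so the negative part of $\xi^*(\mathcal I)$ is at most the sum of $|j_e|$ over the two horizontal end edges. At a local minimum, the same holds for the positive part.

Now take any fixed row of a large square, and sum the positive or the negative parts of $\xi(\bigcup_{z\in\mathcal I}\square_z)$ over all its intervals. Each sum has mean at least $c\ell^{10}$ and variance at most $C\ell^{16}$. Except with probability $C\ell^{-4}$, both sums are at least half their means and the row has $\gamma'$-mass at most $2\ell^8$. The last condition makes the $\theta$ terms negligible.

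An extremal row with these properties carries total horizontal flow at least $c\ell^{10}$. With high probability there are therefore at most $C\|j\|_1\ell^{-10}+n\ell^{-11}$ extremal rows. Each meets blocks of total area $\ell^9$. Together with Step 1, this proves the claim.

*Step 3.* Suppose $d(x)>9\ell^{60}$. By (1), $x$ lies on a horizontal or vertical run of at least $\ell^{30}$ edges with equal increments. Consider a maximal horizontal run of at least this length. Alongside it, a parallel row at distance $s$ has at most $s$ increments of the opposite sign.

So at most $C\ell^{16}$ of the large squares that the run meets are not striped, and they contain at most $C\ell^{24}$ of its pixels. By Step 2, long horizontal runs cover $o(n)$ pixels. The same holds for vertical runs. Thus $d(x)\le9\ell^{60}\le\exp((\log n)^{2/3+\varepsilon})$ for all but $o(n)$ pixels. This completes the proof of Theorem 1. ∎

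## 6 Conclusion

For the Manhattan cost and uniformly random marginals, the vanishing-error guarantee of SNS cannot be brought down to $n\,\mathrm{polylog}(n)$ entries. The obstruction is the appearance of large affine facets in the dual potential.

Three questions remain open. We have not determined the exponent of $\log n$ in $\log d(x)$. Our upper bound concerns most rows only, so rare facets might make $|S|$ as large as $n^{1+c}$. Finally, the last step of the lower bound uses integrality on the grid, and random point clouds would need a further argument.

## Appendix A. Proof of Lemma 1(c)

In this appendix, $m=\lfloor t/(6k)\rfloor\ge6\log t$.

**One block of scales.** Take an equilateral triangle of side at least $3^m$, and subdivide it $m$ times into nine similar triangles. The subdivision of a triangle $\triangle$ has one interior vertex. Let $\phi_\triangle$ be the hat function of that vertex, with gradient of length one on its support. The variable $X_\triangle=|\triangle|^{-1}\int\phi_\triangle\,d\xi$ has constant variance and bounded fourth moment, so $\mathbb E|X_\triangle|\ge c$.

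Start from $w=0$ and fix a small constant $\beta$. In each of the $m$ generations, add $\beta m^{-1/2}\operatorname{sign}(X_\triangle)\phi_\triangle$ on every triangle where $|\nabla w|\le1/2$. The added gradients are spatially orthogonal for any choice of signs. So the skipped triangles always cover a fraction at most $4\beta^2$. By Cauchy–Schwarz,

$$\mathbb E\int w\,d\xi\ge\beta\sqrt m\,(c-C\beta)\cdot\text{area}\ge c'\sqrt m\cdot\text{area}.$$

The function $w$ vanishes on the boundary, is affine on each smallest triangle, and has $|\nabla w|\le1$. Its gradient lies in a fixed lattice of spacing $\beta m^{-1/2}$, so it has $O(m)$ possible values.

**The recursion.** Let $\bar f_s(r)=f_s(r,r)/r$. We claim that for $r\le1/2$ and integers $s\in[t/2,t]$,

$$\bar f_s(r)\ge c\sqrt m\,k^{-1/4}+\Big(1-\frac1{2k}\Big)\bar f_{s-3m}(2r).\tag{9}$$

Let $x_\pm=(x_1\pm x_2)/\sqrt2$, and use the area-preserving coordinates $(k^{1/4}x_+,k^{-1/4}x_-)$. Pack the square of side $2^s$ with triangles that are equilateral of side $2^st^{-3}$ in these coordinates. This misses a fraction $O(t^{-2})$ of the area. On each triangle take $v_0=\frac r4k^{-1/4}w$. Its expected contribution is at least $c\,r\sqrt m\,k^{-1/4}$ per unit area.

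The slope $(1-r,1-r)+\nabla v_0$ has $a',b'\in[3r/4,5r/4]$ and $|a'-b'|\le r/\sqrt{8k}$. Hence

$$\sqrt{a'b'}\ge\Big(1-\frac1{18k}\Big)\frac{a'+b'}2.$$

The spatial mean of $(a'+b')/2$ is $r$.

For each possible slope, the scaling in Lemma 1(b) gives a rectangle $R$ of area $4^{s-3m}$ and aspect ratio at most two, with $\mathbb EZ_R\ge\sqrt{a'b'}\,\bar f_{s-3m}(2r)$. For each slope, fix a packing of each smallest triangle by translates of $R$. Since $m\ge6\log t$, the packing misses a fraction $O(t^{-2})$ and uses at least $ct^4$ rectangles.

By (4) and independence, the average of $Z_R$ over one packing has variance at most $Cr^2t^{-4}$. Its largest deviation over the $O(m)$ slopes therefore has expectation at most $Cr/t$. This accounts for the dependence of the actual slope on the noise. Adding to $v_0$ the maximizers for the actual slopes proves (9).

Apply (9) $k$ times, starting from $s=t$ and $r=2^{-k}$. This gives $\bar f_t(2^{-k})\ge ck\sqrt m\,k^{-1/4}\ge c'\sqrt t\,k^{1/4}$. ∎

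## Appendix B. Proof of Proposition 1

The letter $W$ denotes a *negligible* variable. This means that $W\ge0$, that $\mathbb EW\le T^C2^{-q}$, and that $W$ depends only on the noise, the rectangle and the levels. In particular it does not depend on the function or the slope. Averages of negligible variables, and sums of $T^{O(1)}$ of them, are negligible.

We write $X\preceq Y$ for $X\le Y+CE\rho+W$, where $\rho$ refers to the mean slope under discussion. Since $\rho$ is concave, such inequalities can be averaged over subsquares.

### B.1 The noise as a divergence

If $\|\phi\|_\infty\le1/2$, then $\log\mathbb Ee^{\int\phi\,d\xi}=-\int\log(1-\phi^2)\le2\|\phi\|_2^2$. Hence

$$\mathbb E\Big(\Big|\int\phi\,d\xi\Big|-Cq\beta\Big)_+\le C\beta2^{-q}\qquad\text{whenever }\|\phi\|_2+\|\phi\|_\infty\le\beta.\tag{10}$$

Let $\varsigma_0$ be a smooth radial probability density supported in $\frac12\le|x|\le1$, and let $\varsigma_t=4^{-t}\varsigma_0(2^{-t}\cdot)$. Let $K_t$ be the radial field with divergence $\varsigma_t-\varsigma_0$, and put $g_t=K_t*\xi$.

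The kernel $K_t-K_s$ is supported in $2^{s-1}\le|x|\le2^t$ and is bounded by $1/|x|$. It equals $-x/(2\pi|x|^2)$ for $2^s\le|x|\le2^{t-1}$. By (10), all vector fields with $|V|\le C$ satisfy

$$|\langle(g_t-g_s)\cdot V\rangle_R|\le Cq\sqrt{t-s}\,\langle|V|\rangle_R+W\qquad(0\le s\le t\le T).\tag{11}$$

For admissible $w$, define $G_t(R,w)=\langle g_t\cdot(\nabla w-p_R)\rangle_R$. If $R$ is a union of level-$s$ squares $Q'$, then

$$G_t(R,w)\preceq\operatorname{avg}G_s(Q',w)+\langle(g_t-g_s)\cdot(\nabla w-p_R)\rangle_R.\tag{12}$$

Indeed, the two sides differ by $\operatorname{avg}\langle g_s\rangle_{Q'}\cdot(p_{Q'}-p_R)$. The kernel of $\langle g_s\rangle_{Q'}$ is $O(2^{-s})$ on a set of area $O(4^s)$, so (10) applies with $\beta=C$.

**Lemma 3.** *Let $0\le t\le T$, and let $R$ have shorter side in $[2^t,2^{t+5}]$. Let $w,w'$ be admissible on $R$, with mean slope $p$, and let $v=w'-w$ vanish within distance $10$ of $\partial R$. Then $|R|^{-1}\int_R v\,d\xi$ and $\langle g_t\cdot\nabla v\rangle_R$ differ by at most $Cq\rho(p)+W$. On $\Omega$, for $R\subset[0,N-1]^2$, the same holds with $\sum_zv(z)\xi^*_z$ in place of the integral.*

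*Proof.* The function $\sigma\cdot x-w$ is monotone in each coordinate. Its values on a square $Q$ of side $\ell$ therefore lie between its means on $Q\pm\ell\sigma$. Writing $3Q$ for the concentric tripled square, we get

$$\operatorname{osc}_Q(w-\sigma\cdot x)\le\frac2\ell\int_{3Q}|\nabla w-\sigma|_1.\tag{13}$$

Put $V=(|\nabla w-\sigma|_1+|\nabla w'-\sigma|_1)\mathbf 1_R$. By (13), both $|v(x)-v*\varsigma_0(x)|$ and $|v(x)-v(\lfloor x\rfloor)|$ are at most $\int_{x+[-3,3]^2}V$. Their integrals against $|\xi|$ are at most

$$\int V(y)\,|\xi|(y+[-3,3]^2)\,dy\le|R|(Cq\rho+W).$$

Next,

$$\int v*\varsigma_0\,d\xi=\int g_t\cdot\nabla v+\int v\,(\varsigma_t*\xi).$$

We have $|v|\le C2^t$ and $\int|v|\le C2^t\int|\nabla v|\le C2^t\rho|R|$. So (10), with $\beta=C2^{-t}$, bounds the last term. Finally, on $\Omega$ the term containing $\theta$ contributes at most $CN^{-0.4}\gamma'(R)/|R|$, which is negligible. ∎

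We record four consequences. First, let $R$ have shorter side in $[2^s,2^{s+1})$, where $0\le s\le T$. Enlarging $R$ by $10$ on each side shows that every competitor satisfies

$$\Big||R|^{-1}\!\int v\,d\xi-\langle g_s\cdot\nabla v\rangle_R\Big|\le Cq\rho+W.\tag{14}$$

Second, if the shorter side is below one, then $\mathbb EZ_R\le2\rho$. With (3), (11) and (14), this gives

$$F_t(p)\le Cq\sqrt t\,\rho(p)+T^C2^{-q}\qquad(1\le t\le T).\tag{15}$$

Taking $a=b=2^{-q/2}$ and using Lemma 1(b) proves Proposition 1(i).

Third, for $1\le t\le T$,

$$f_t((1-\kappa)p)\preceq f_t(p)\qquad\text{when }\kappa=\rho(p)/\sqrt L>0.\tag{16}$$

If $a,b\ge\rho L^{-1/4}$, concavity bounds the left side by $(1+L^{-1/4})^2f_t(p)$. Otherwise Lemma 1(b) bounds it by $C\rho L^{-1/8}H_t(\kappa,\kappa)$. In both cases (15) gives (16).

Fourth, for a square $Q$ of level $1\le t\le T$,

$$|Z_Q(p)-f_t(p)|\le Cq\rho(p)+W\qquad\text{for all $p$ with }a,b\ge4^{-q}.\tag{17}$$

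By (4), this holds on the $T^{O(1)}$ slopes whose $a,b$ are powers of $1-1/T$ in $[4^{-q-1},1]$. Rounding $p$ to such a slope changes any nonnegative concave function by a factor $1+O(1/T)$. By (15), the resulting error is allowed.

### B.2 Gluing on flat squares

**Lemma 4.** *Let $Q$ be flat for $w$, with mean slope $p$ and $\rho=\rho(p)>0$. Let $\rho/\sqrt L\le\kappa\le\rho/2$, and put $\hat w=(1-\kappa)w$ and $\hat p=(1-\kappa)p$.*

(a) *Some competitor $v$ for $Z_Q(\hat p)$ has $\langle|\nabla v-(\nabla\hat w-\hat p)|\rangle_Q\le C\rho/\sqrt L$.*

(b) *Some admissible $w'$ equals $\hat w$ on the boundary tiles and has $\langle|\nabla w'-\hat p|\rangle_Q\le C\rho/\sqrt L$. It has slope exactly $\hat p$ on a union $Q^\circ$ of interior tiles, with $|Q\setminus Q^\circ|\le C|Q|/\sqrt L$.*

*Proof.* Let $\ell$ be the side of a tile, let $Q^-$ be the union of the interior tiles, and put $\omega=\hat w-\hat p\cdot x$. On each tile, $|\nabla w-\sigma|_1$ has mean at most $2\rho$, so $|\nabla\omega|$ has mean at most $3\rho$. By (13), $\omega$ oscillates by at most $C\rho\ell$ on each interior tile.

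By flatness, the means of $\omega$ on opposite sides of a tile differ by at most $\rho\ell/L$. Along a row or column of tiles, these means thus vary by at most $\rho\ell$. After subtracting a constant, we get $|\omega|\le\omega_0:=C\rho\ell$ on $Q^-$.

Let $d_0$ be the distance to the complement of $Q^-$. For (a), truncate $\omega$ to $[-\kappa d_0,\kappa d_0]$. For (b), truncate it on $Q^-$ at $\pm(\omega_0-\kappa d_0)_+$ and add back the affine part. Both are allowed because $|\hat p_i|\le1-\kappa$.

Where $d_0\ge\omega_0/\kappa$, the first truncation equals $\omega$ and the second vanishes. The remaining layer meets a fraction $O(L^{-1/2})$ of the tiles. In that layer, the gradient of either truncation equals $\nabla\omega$ or has length at most $\kappa$. ∎

**Lemma 5.** *Let $0\le t\le T$. If the rectangle $R$ is a union of level-$t$ squares, then $G_t(R,w)\preceq f_{t-h}(p_R)$ for all admissible $w$. If $t\ge T/M$, then also $F_t(p)\preceq f_{t-h}(p)$.*

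*Proof.* Note that $qL^{7/2}\le E$. If $t\le L^7$ or $\rho\le2^{-q}$, then (11) gives $G_t\preceq0$.

Otherwise consider the convex function $\Phi(p)=\sum_{i,\pm}(1\pm p_i)\log(1\pm p_i)$. We have $\max\Phi-\Phi(p_R)\le Cq\rho$. If a square $Q'$ is not flat, one of its tiles changes a coordinate of the slope by more than $\rho(p_{Q'})/(2L)$. Since $(x\log x)''=1/x$, the average of $\Phi$ over the tiles then exceeds $\Phi(p_{Q'})$ by $c\rho(p_{Q'})/L^4$. So at one of the levels $s=t-h,t-2h,\dots,t-L^6h$,

$$\operatorname{avg}\big[\rho(p_{Q'})\mathbf 1_{Q'\text{ not flat}}\big]\le Cq\rho/L^2.$$

By (11) and (12), $G_t(R,w)\preceq\operatorname{avg}G_s(Q',w)$. By (11), the squares that are not flat, or have $\rho(p_{Q'})<2^{-q}$, contribute $\preceq0$ to this average. On each other square, apply Lemma 4(a) with $\kappa=\rho(p_{Q'})/\sqrt L$. Then (11), (14), (17) and (16) give

$$G_s(Q',w)\preceq Z_{Q'}((1-\kappa)p_{Q'})\preceq f_s(p_{Q'}).$$

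Average these inequalities and use Lemma 1(a). Since $s$ depends on $w$, we sum the negligible terms over all its possible values. This proves the first claim.

For the second, let $|R|=4^t$, with shorter side in $[2^s,2^{s+1})$. If $s<h$, the argument for (15) gives $\mathbb EZ_R\preceq0$. Otherwise let $R^+$ be the union of the level-$(s-h)$ squares meeting $R$, so that $|R^+|\le(1+5/L)|R|$. For a maximizer $v$, (14), (11), the first claim and (15) give

$$Z_R(p)\preceq\frac{|R^+|}{|R|}G_{s-h}(R^+,p\cdot x+v)\preceq f_{t-h}(p).$$

Take expectations. All the bounds are uniform in $R$. ∎

### B.3 Local optimality

Let $Q$ and $\kappa$ be as in Proposition 1. Put $\hat u=(1-\kappa)u$ and $\hat p=(1-\kappa)p_Q$. Take $w'$ from Lemma 4(b), and add on each tile of $Q^\circ$ a maximizer of its cell problem at slope $\hat p$. Call the result $u'$.

Use (11) to discard the layer $Q\setminus Q^\circ$ and to replace $g_t$ by $g_{t-h}$. Then (14), (17), (15) and Lemma 5 give

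$$F_t(\hat p)\preceq f_{t-h}(\hat p)\preceq\langle g_t\cdot(\nabla u'-\hat p)\rangle_Q.$$

Since $u'$ is admissible, (2) gives

$$\sum_{z\in Q}(u'-\hat u)(z)\,\xi_z^*=\sum_ej_e\nabla_e(u'-\hat u)\le\kappa|Q|J_Q.$$

By Lemma 3, $\langle g_t\cdot\nabla(u'-\hat u)\rangle_Q\preceq\kappa J_Q$ on $\Omega$. Therefore

$$F_t(\hat p)\preceq(1-\kappa)G_t(Q,u)+\kappa J_Q.\tag{18}$$

Lemma 5 and $f_{t-h}\le F_t$ now prove Proposition 1(ii).

### B.4 Adapting the field to a matrix

Let $t'=t-m$ and $g=g_{t-q}-g_{t'}$. By (11), (12), (18) and Lemma 5, part (iii) follows once we show

$$\langle g\cdot(\nabla u-p_Q)\rangle_Q\preceq\operatorname{avg}Y_{Q'}|B(p_{Q'}-p_Q)|.\tag{19}$$

We may assume that $B$ is symmetric and positive definite. At the cost of a factor two in $Y$, we may also restrict $B$ to a fixed set of $T^{O(1)}$ matrices. So it suffices to treat one deterministic $B$.

Let $\vartheta(x)\in(-\pi/2,\pi/2)$ be the angle from $x$ to $B^{-1}x$. With $\nabla^\perp=(-\partial_2,\partial_1)$, the condition $\det B=1$ gives

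$$\nabla^\perp\vartheta=\frac x{|x|^2}-\frac x{|B^{-1}x|^2}.$$

Let $\chi$ be a standard smooth radial cutoff, equal to one for $2^{t'}\le|x|\le2^{t-q-1}$ and supported in $2^{t'-1}\le|x|\le2^{t-q}$. Define

$$K^B=K_{t-q}-K_{t'}+\frac1{2\pi}\nabla^\perp(\chi\vartheta),\qquad g^B=K^B*\xi.$$

On the middle annulus, $K^B=-x/(2\pi|B^{-1}x|^2)$. Everywhere, $|K^B|\le CM^{10}/|x|$ and $|\nabla K^B|\le CM^{20}/|x|^2$. The function $|B^{-1}x|^{-2}$ has mean one on the unit circle. Hence

$$\|B^{-1}K^B\|_2^2\le Cm+CM^{30}\le Cm.$$

We have $g^B-g=\nabla^\perp\Psi$, where $\Psi=(\chi\vartheta)*\xi/(2\pi)$ satisfies $\mathbb E|\Psi|\le C2^{t-q}$. By Stokes' theorem, replacing $g$ by $g^B$ in (19) costs at most $C|Q|^{-1}\int_{\partial Q}|\Psi|$. This is negligible.

On each $Q'$, next replace $g^B$ by its value $\bar g_{Q'}$ at the centre. The kernel of the difference satisfies (10) with $\beta=CM^{20}$, so this error is $\preceq0$. What remains is

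$$\operatorname{avg}\bar g_{Q'}\cdot(p_{Q'}-p_Q)\le\operatorname{avg}|B^{-1}\bar g_{Q'}|\,|B(p_{Q'}-p_Q)|.$$

Put $Y_{Q'}=\min(|B^{-1}\bar g_{Q'}|,Cq\sqrt m)$. By (10), the truncation error is negligible.

We have $\mathbb EY_{Q'}^2\le Cm$, and these variables are independent at distances above $2^{t-q+1}$. So $\operatorname{avg}Y_{Q'}^2$ has variance at most $T^C4^{-q}$, and it exceeds $2Cm$ with probability at most $T^C4^{-q}$. On that event we set all $Y_{Q'}$ to zero, again at negligible cost. This proves (19) and completes the proof of Proposition 1. ∎
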